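# The Limits of Local Computation for Belief Functions on Large Frames

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper, we bound how far belief-function propagation can be improved on a given hypergraph. Shenoy and Shafer [1988] showed that probabilities and belief functions obey the same axioms, so that both can be propagated in a hypertree cover. They recommended covers whose hyperedges are small. We show that for belief functions on large frames, the cost of exact computation is governed by a different quantity.

Fix a connected hypergraph $\mathcal H$ whose largest hyperedges have $r\ge2$ variables, and give each variable $q$ values. A belief function on a hyperedge is then a table with at most $N=2^{q^r}$ entries. We define an integer $b=b(\mathcal H)$, the *load* of $\mathcal H$, which can be found in polynomial time. We prove the following, with positive constants $c$ and $C$ that depend only on $r$.

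(i) The marginals on all hyperedges can be computed with $N^{b+o(1)}$ operations as $q\to\infty$.

(ii) If $b\ge C$ and $q\ge Cb^{2r+2}$, every circuit that computes an unnormalized marginal by additions and multiplications, with non-negative constants, has at least $N^{cb}$ gates.

(iii) If $b\ge C$ and the Exponential Time Hypothesis holds, no algorithm computes the marginals in time $O(N^{cb})$.

When $\mathcal H$ is a 3-connected graph, $b$ is its number of edges, and $N^{b+o(1)}$ is the cost of trying every combination of focal sets. On these graphs, under the conditions of (ii) or (iii), no method improves on brute force by more than a constant factor in the exponent. For example, a wheel with $n$ spokes has a hypertree cover with four variables in each hyperedge. Probability propagation on it is at most quadratic in the table size, whatever $n$ may be. For belief functions, the exponent grows linearly with $n$.

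These results concern arbitrary focal sets and frames that are large compared with $b$. On small frames, covers with small hyperedges keep their advantage. We have not tried to optimize $c$.

We develop the graph theory in section 2 and prove (i) in section 3. In section 4, we give the construction on which the lower bounds rest. We use it to prove (ii) in section 5 and (iii) in section 6.

## 2. Some Facts about Separation

Trees whose neighboring nodes have small intersections are familiar in graph theory as tree decompositions of small adhesion. Tutte [1966] treated intersections of size two. Geelen and Joeris [2016] treated the general case and related the sizes of the nodes to highly connected sets of vertices. Proposition 2.1 is an analogue of their result in which we count sets of $r$ variables. Our minors are a variant of those of Adler, Gavenčiak and Klimošová [2012].

We fix $r\ge2$ throughout. Hyperedges have at most $r$ variables, and every variable lies in a hyperedge. A set of exactly $r$ variables is *full*. The graph $G(\mathcal H)$ joins two variables when they share a hyperedge. We assume that $G(\mathcal H)$ is connected and that $\mathcal H$ has a full hyperedge.

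**Thin Markov Trees.** A *Markov tree for* $\mathcal H$ is a tree whose nodes are sets of variables, such that every hyperedge lies in some node and the nodes containing any given variable form a subtree. We allow repeated nodes. We call the tree *thin* if neighboring nodes share at most $r$ variables. The nodes themselves may be large.

The *load of a node* $t$ is the number of distinct full sets that are either hyperedges contained in $t$ or intersections of $t$ with a neighbor. The load of a tree is the largest load of its nodes. The *load* $b(\mathcal H)$ is the least load of a thin Markov tree for $\mathcal H$.

**Inseparable Families.** A set $S$ *separates* two sets $e$ and $f$ in a graph if $e-S$ and $f-S$ are non-empty and every path from $e$ to $f$ meets $S$. We count a single vertex as a path. A family of $k$-element cliques is *inseparable* if no set of at most $k$ vertices separates two of its members.

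**Minors.** A hypergraph $\mathcal H'$ is a *minor* of $\mathcal H$ if its variables $x$ can be represented by disjoint non-empty connected sets $V_x$ in $G(\mathcal H)$ so that each hyperedge $h'$ of $\mathcal H'$ has a *witness*. A witness is a hyperedge of $\mathcal H$ that meets $V_x$ for every $x\in h'$. Distinct full hyperedges necessarily have distinct witnesses. A minor of a minor is a minor.

*Proposition 2.1.* The load $b(\mathcal H)$ equals the largest size of an inseparable family of full hyperedges in a minor of $\mathcal H$. A thin Markov tree with this load can be found in polynomial time.

*Proof.* Call the largest size $b^*$. We first build a thin tree with load at most $b^*$, by induction on the number of variables. If the full hyperedges of $\mathcal H$ are inseparable, we use a single node.

Otherwise, take full hyperedges $e,f$ that can be separated by at most $r$ variables, and let $S$ be a smallest set separating them. A set of fewer than $r$ variables contains neither $e$ nor $f$. So Menger's theorem gives $|S|$ disjoint paths from $e$ to $f$, each meeting $S$ exactly once.

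Let $K$ be the component of $G(\mathcal H)-S$ containing $e-S$. Put $A=K\cup S$, and let $B$ be the complement of $K$. Every hyperedge lies in $A$ or in $B$. Let $\mathcal H_A$ consist of $S$ and the hyperedges in $A$, and define $\mathcal H_B$ likewise. Both are connected and have fewer variables than $\mathcal H$.

Both are also minors of $\mathcal H$. For $\mathcal H_B$, represent each $x\in S$ by the segment of its path from $e$ to $x$, and represent every other variable by itself. Then $e$ is a witness for $S$. For $\mathcal H_A$, use the segments leading to $f$. By induction, both have thin trees with load at most $b^*$. Join a node containing $S$ in one tree to a node containing $S$ in the other. The new intersection is $S$, which was already counted as a hyperedge, so no load increases.

If there are $n$ variables, then $|A|+|B|=n+|S|$ and $|A|,|B|\ge\max(r,|S|+1)$. Induction therefore bounds the number of nodes by $\max(1,2(n-r))$. Each split can be found by minimum-cut computations, so the construction takes polynomial time.

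For the reverse inequality, take any thin tree and an inseparable family $\mathcal F$ of full hyperedges in a minor $\mathcal H'$. The *image* of a set of variables is the set of $x$ such that $V_x$ meets it. An edge $tu$ of the tree divides the tree into two sides. We say that $x$ is on a side if $V_x$ meets a node there. Since the $V_x$ are connected, the variables on both sides form the image $S'$ of $t\cap u$, and $|S'|\le r$. Each hyperedge of $\mathcal H'$ lies wholly on some side. Hence all members of $\mathcal F$ other than $S'$ lie on the same side. Direct the edge toward that side.

Some node $t$ has all its edges directed toward it. Consider $e\in\mathcal F$. If its witness lies in $t$, then $e$ is the image of a full hyperedge in $t$. Otherwise its witness lies on the side of some neighbor $u$. Then $e$ must equal the image of $t\cap u$, and $t\cap u$ is full. So the load of $t$ is at least $|\mathcal F|$. ∎

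Suppose $\mathcal H$ is a graph. The edges of a connected graph are inseparable exactly when it is a single edge, a triangle, or 3-connected. The construction ends with minors of these kinds, so $b(\mathcal H)$ is the largest number of edges in such a minor. Trees have load 1, cycles have load 3, and the wheel with $n$ spokes has load $2n$.

**Good Pairs.** Let $\mathcal F$ be an inseparable family of $k$-element cliques in a graph $G$, where $1\le k\le r$. Let $z_1,z_2$ be vertices, possibly equal. Suppose $s=(e,f)$ is a pair of disjoint members of $\mathcal F$ that avoid these vertices. We write $K_i(s)$ for the component of $G-(e\cup f)$ containing $z_i$. We write $G_s$ for the subgraph on $e\cup f\cup K_1(s)\cup K_2(s)$ whose edges are those with an end in $K_1(s)\cup K_2(s)$. We call $s$ *good for* $(z_1,z_2)$ if two conditions hold:

(G1) No set of at most $k$ vertices separates $e$ and $f$ in $G_s$.

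(G2) Each of $e$ and $f$ contains a vertex that has neighbors in both $K_1(s)$ and $K_2(s)$.

When $z_1=z_2$, the first condition implies the second. Put $R=2r(r+1)+2$.

*Proposition 2.2.* Among any $R$ pairwise disjoint members of $\mathcal F$, two form a good pair for some $z_1,z_2$ that lie in the remaining $R-2$ members.

*Proof.* Let the members be $e_1,\dots,e_R$. A *link* is a path between two of them that has no inner vertex in any of them. Form a graph $\Gamma$ on $\{1,\dots,R\}$ by joining $i$ and $j$ when there is a link between $e_i$ and $e_j$. Since no $e_i$ separates two others, $\Gamma$ is 2-connected.

Suppose $i$ and $j$ are not adjacent in $\Gamma$, and let $s=(e_i,e_j)$. Every minimal path from $e_i$ to $e_j$ then passes through another $e_l$. If $K_1(s)\cup K_2(s)$ contains all the other $e_l$, every such path lies in $G_s$, and (G1) follows from inseparability. We use this observation in the first two cases.

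*Case 1: $\Gamma$ is neither a cycle nor complete.* We find non-adjacent $i,j$ such that $\Gamma-\{i,j\}$ is connected, as in Lovász's [1975] proof of Brooks's theorem. Take a vertex $l$ of degree at least three. If $\Gamma-l$ is not 2-connected, take two of its end blocks, and choose in each a neighbor of $l$ that is not a cut vertex of $\Gamma-l$. If $\Gamma-l$ is 2-connected, take $l$ and a non-neighbor of $l$, or any non-adjacent pair if $l$ has no non-neighbor. Now choose $z_1=z_2$ in any remaining member. By the observation, $(e_i,e_j)$ is good.

*Case 2: $\Gamma$ is a cycle.* Number the members in cyclic order. Let $e_i^-$ be the set of vertices of $e_i$ that are ends of links to $e_{i-1}$, and define $e_i^+$ likewise with $e_{i+1}$. For non-adjacent $i,j$, each of $e_i^+\cup e_j^-$ and $e_j^+\cup e_i^-$ separates $e_{i+1}$ from $e_{j+1}$. Hence
$$|e_i^-|+|e_i^+|+|e_j^-|+|e_j^+|\ge 2k+2 .$$
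So $e_l^-\cap e_l^+\neq\emptyset$ for $l=i$ or for $l=j$. This intersection can therefore be empty for at most two indices. Choose non-adjacent $i,j$ for which it is non-empty, and take $z_1\in e_{i+1}$ and $z_2\in e_{j+1}$. The observation gives (G1), and the two intersections give (G2).

*Case 3: $\Gamma$ is complete.* For any $s=(e_i,e_j)$, the remaining members lie in one component of $G-(e_i\cup e_j)$. We take $z_1=z_2$ in one of these members.

Call a link between $e_i$ and $e_j$ *private* if it is a single edge, or if its interior lies in a component of $G-\bigcup_l e_l$ that has no neighbors outside $e_i\cup e_j$. Private links of different pairs have disjoint interiors. A minimal path from $e_i$ to $e_j$ lies in $G_s$ unless it is a private link. Thus a pair with no private link is good, and we may assume that every pair has one.

Call a vertex of a member *rich* if it is an end of private links to at least $k+2$ other members. At most $Rk(k+1)<\binom R2$ pairs have a private link with an end that is not rich. Choose $s=(e_i,e_j)$ outside these pairs.

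Suppose a set $S$ of at most $k$ vertices separates $e_i$ and $e_j$ in $G_s$. It does not separate them in $G$, so one of their private links avoids $S$. The ends $u\in e_i$ and $v\in e_j$ of this link are rich. The vertex $u$ has private links to $k+1$ members other than $e_j$. These links, each taken with the member it reaches, are disjoint apart from $u$. So one link and its member $e_l$ avoid $S$. In the same way, $v$ reaches a member $e_{l'}\ne e_i$ such that both the link and the member avoid $S$.

If $l\ne l'$, join $e_l$ to $e_{l'}$ by two private links through each of the other $R-4>k$ members. These routes are disjoint outside $e_l\cup e_{l'}$, so one of them avoids $S$. In either case we have joined $u$ to $v$ in $G_s-S$, a contradiction. ∎

**Sentries.** A vertex may have many neighbors. We will need a bounded number that can stand in for all of them. The next proposition is a form of a result of Baswana, Choudhary and Roditty [2018], and the proof uses their method of farthest cuts.

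*Proposition 2.3.* Let $z$ be a vertex and $T$ a set of vertices in a graph $G$. There is a subset $T'\subseteq T$ of size at most $\gamma=(2r+1)^{2r+2}$ with the following property. If $|S|\le2r$, $z\notin S$, and the component of $z$ in $G-S$ meets $T$, then that component meets $T'$.

*Proof.* We allow a set $Z$ of starting vertices in place of $z$, and we consider sets $S$ disjoint from $Z$. If $Z$ meets $T$, one vertex suffices. Otherwise let $\lambda(Z)$ be the minimum of $|\partial U|$ over sets $U\supseteq Z$ disjoint from $T$, where $\partial U$ is the set of vertices outside $U$ with a neighbor in $U$.

If $\lambda(Z)>2r$, Menger's theorem gives $2r+1$ paths from $Z$ to $T$ that are disjoint outside $Z$. Their ends suffice.

If $\lambda(Z)\le2r$, choose a maximal minimizing set $U$. Since $|\partial U|$ is submodular, a union of minimizing sets is minimizing. So each $w\in\partial U$ either lies in $T$ or satisfies $\lambda(Z\cup\{w\})>\lambda(Z)$. Take the union of the subsets obtained recursively for the sets $Z\cup\{w\}$. This suffices, because a path from $Z$ to $T$ in $G-S$ contains some $w\in\partial U$, and then $Z$ and $Z\cup\{w\}$ reach the same vertices in $G-S$. The recursion has depth at most $2r+1$ and branches at most $2r$ ways. ∎

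## 3. Propagation in Thin Markov Trees

In this section, we state the computational problem and prove the upper bound.

**Tables.** Each variable has a frame of $q$ values, and $\mathcal W_h$ denotes the set of configurations of a set $h$ of variables. A belief function on $h$ corresponds to a random non-empty subset of $\mathcal W_h$ [Shafer 1976]. We represent it by a table that gives each subset a non-negative integer *weight* proportional to its probability. The subsets with positive weight are the *focal sets*. A table on a full set has $N=2^{q^r}$ entries.

**Combination and Marginalization.** Suppose we have a table on each hyperedge. The *join* of sets $\Phi_h\subseteq\mathcal W_h$, one for each $h\in\mathcal H$, is the set of configurations of all the variables whose restriction to each $h$ lies in $\Phi_h$. The *unnormalized marginal* on a set $g$ of variables gives a weight to each $T\subseteq\mathcal W_g$. This weight is the sum, over all choices $(\Phi_h)$ whose join projects onto $T$, of the product of the weights of the $\Phi_h$.

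By discarding the empty set and normalizing, we obtain the marginal $\mathrm{Bel}^{\downarrow g}$ of the combination by Dempster's rule, whenever that combination is defined.

*Theorem 3.1.* Fix $\mathcal H$, and let $b=b(\mathcal H)$. If the weights have at most $L$ bits, the unnormalized marginals on all hyperedges can be computed in time $N^{b+o(1)}L^{O(1)}$ as $q\to\infty$. If $b\ge2$, they can be computed by a circuit of $N^{b+o(1)}$ additions and multiplications.

*Proof.* Unnormalized combination and marginalization satisfy the axioms of Shenoy and Shafer [1988], because joins and projections of sets do. So we may use their scheme in a thin tree of load $b$, after assigning each hyperedge to one node containing it.

To compute a message or a marginal at a node, we first combine factors that have the same domain. The fast Möbius transform [Kennes 1992] combines two such factors in $O(q^rN)$ operations. The direct method uses $O(N^2)$ operations and no subtraction.

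At most $b$ factors with full domains remain. Each other factor has at most $2^{q^{r-1}}=N^{o(1)}$ entries. We run through all $N^{b+o(1)}$ choices of one set from each factor. For each choice we form the join, project it, and add the product of the weights to the appropriate entry. The set operations take time polynomial in $q$, and all numbers have $O(L+q^r)$ bits. We never form a table on the node itself. ∎

## 4. Comparing Distant Focal Sets

In this section, we show that Dempster's rule can test, all at once, whether many hyperedges agree on many bits.

The wheel illustrates the idea. Take two disjoint edges on the rim. The hub can name these two edges, and the two arcs between them can copy a configuration from one to the other. A joint configuration then exists if the focal sets of some pair of edges contain matching configurations. In a cycle there is no hub, and no variable has room for the names.

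A general hypergraph need not have a hub either. We will spread the copying over many paths, so that every variable between the two hyperedges has room for the names.

We assume that $b=b(\mathcal H)\ge C$ and $q\ge Cb^{2r+2}$, where $C$ is sufficiently large in terms of $r$. The positive constants $c_1,c_2,\dots$ depend only on $r$.

### 4.1. Wires

**Finding Many Good Pairs.** By Proposition 2.1, some minor $\mathcal H'$ has an inseparable family $\mathcal F_0$ of $b$ full hyperedges. Put $\varepsilon=1/(rR^2)$. Let $J$ be a maximal set of variables that is contained in at least $\varepsilon^{|J|}b$ members of $\mathcal F_0$. Since $b>\varepsilon^{-r}$, we have $|J|<r$. Put
$$k=r-|J|,\qquad G=G(\mathcal H')-J,\qquad \mathcal F=\{e-J: J\subseteq e\in\mathcal F_0\},\qquad m=|\mathcal F|.$$
Then $\varepsilon^rb\le m\le b$. The family $\mathcal F$ is inseparable in $G$, since adding $J$ to a separating set would separate two members of $\mathcal F_0$. By the maximality of $J$, each vertex lies in fewer than $\varepsilon m$ members of $\mathcal F$.

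Draw $R$ members of $\mathcal F$ independently and uniformly. They are pairwise disjoint with probability at least $1-\binom R2k\varepsilon\ge\frac12$, and then Proposition 2.2 applies. After ordering the vertices of each member, there are at most $R^2(rR)^2$ choices for the positions of the good pair and of $z_1,z_2$ in the sample. So one choice succeeds with probability at least $\delta=1/(2r^2R^4)$. We can fix the other $R-2$ draws without lowering this probability.

This fixes $z_1$ and $z_2$. The set $\mathcal P$ of pairs that are good for $(z_1,z_2)$ has at least $\delta m^2$ elements.

For each vertex $x$ of $G$, apply Proposition 2.3 to $z_2$ and the set of neighbors of $x$. We call the resulting neighbors the *sentries* of $x$. For each $s=(e,f)\in\mathcal P$, choose $u_s\in e$ and $v_s\in f$ as in (G2). Each has a sentry in $K_2(s)$. Choose such sentries and call them $u'_s$ and $v'_s$.

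**Paths.** Put $\ell=\lceil\log_2m\rceil$, and let $d$ be the largest integer with $(2\gamma+4)2^d\le q-1$. Our assumption on $q$ ensures that $d\ge2(r+1)\ell$.

For $s=(e,f)\in\mathcal P$, we give capacities to the vertices of $G_s$. The vertices $u_s$ and $v_s$ get $d-\ell$, the other vertices of $e\cup f$ get $d$, and all remaining vertices get $d-2\ell$. Each of $e$ and $f$ has total capacity $kd-\ell$. By (G1), a set that meets all paths from $e$ to $f$ and contains neither of them has at least $k+1$ vertices. Its capacity is at least $(k+1)(d-2\ell)\ge kd$.

The max-flow min-cut theorem therefore gives $kd-\ell$ paths from $e$ to $f$ in $G_s$, repetitions allowed, that respect the capacities. We call them the *paths of* $s$. Their ends use up the entire capacity of $e$ and of $f$. We regard each vertex as having a *register* with as many bits as its capacity, and we give each path its own position in the register of each vertex it visits.

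**Values.** Each variable in $J$ has $2^d$ values. The value of a vertex $x$ of $G$ consists of a *header* and the contents of a register. There are four kinds of value.

| Kind | Header | Register length |
|---|---|---|
| idle | "idle" | $0$ |
| relay | a pair $s\in\mathcal P$ with $x\in K_1(s)\cup K_2(s)$ | $d-2\ell$ |
| plain terminal | "source" or "sink" | $d$ |
| marked terminal | "source" or "sink", a sentry of $x$, and a member of $\mathcal F$ | $d-\ell$ |

The number of values is at most $1+2^d+2\cdot2^d+2\gamma2^d\le q-1$.

Each $s=(e,f)\in\mathcal P$ *prescribes* a header for every vertex. It prescribes $(\text{source},u'_s,f)$ for $u_s$ and $(\text{sink},v'_s,e)$ for $v_s$. It prescribes "source" for the rest of $e$, "sink" for the rest of $f$, the header $s$ on $K_1(s)\cup K_2(s)$, and "idle" elsewhere.

**Wires and Their Ends.** A *wire of* $s=(e,f)$ consists of a bit for each path of $s$ and a configuration of $J$. The number of wires of each pair is
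$$\omega=2^{rd-\ell}\ge c_1q^r/m. \tag{4.1}$$
A wire determines a configuration of all the variables of $\mathcal H'$. We use the headers that $s$ prescribes, write the bit of each path in all its positions, and put zeros in unused positions. The restrictions of this configuration to the hyperedges $e\cup J$ and $f\cup J$ are the two *ends* of the wire.

An end at a given hyperedge determines its wire. Indeed, it shows whether the hyperedge is the source or the sink, it names the other member of the pair, and it contains all the bits and the configuration of $J$.

Suppose each end has been declared *open* or *closed*. We impose four rules on configurations.

**Rule 1**: The vertex $z_1$ is a relay.

**Rule 2**: If $x$ is a relay with header $s$, then every neighbor $y$ of $x$ in $G$ has the header that $s$ prescribes for it, and every path of $s$ using the edge $xy$ has the same bit at $x$ and at $y$.

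**Rule 3**: If a marked terminal names the sentry $w$, then $w$ is a relay whose header $s$ satisfies $w\in K_2(s)$.

**Rule 4**: For $e\in\mathcal F$, the configuration of $e\cup J$ is not a closed end.

Each instance of a rule concerns variables within a single hyperedge of $\mathcal H'$.

*Proposition 4.1.* Some configuration obeys all four rules if and only if some wire has both ends open.

*Proof.* The configuration of a wire of $(e,f)$ obeys Rules 1 to 3 by construction. An end at $g\cup J$ makes all vertices of $g$ sources or all of them sinks. In the configuration of our wire, this happens only for $g=e$ and $g=f$. So Rule 4 holds if the wire's own ends are open.

Conversely, take a configuration that obeys the rules. By Rule 1, $z_1$ has some header $s=(e,f)$. By Rule 2, this header spreads throughout $K_1(s)$. Since $u_s$ and $v_s$ have neighbors there, they have the headers that $s$ prescribes.

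By Rule 3, $u'_s$ has a header $s'=(e',f')$ with $u'_s\in K_2(s')$. By Rule 2, this header spreads throughout $K_2(s')$ and reaches $z_2$. The same reasoning shows that $v'_s$ has the same header as $z_2$, which is $s'$.

Now apply Rule 2 at $u'_s$. Its neighbor $u_s$ must have the header that $s'$ prescribes. But $u_s$ is a marked source naming $f$, and the only marked source prescribed by $s'$ names $f'$. So $f'=f$. Applying Rule 2 at $v'_s$ gives $e'=e$. Hence all of $K_1(s)\cup K_2(s)$ has header $s$.

Every vertex of $e\cup f$ is an end of a path of $s$, and every edge of such a path has an end in $K_1(s)\cup K_2(s)$. By Rule 2, the headers on $e\cup f$ are as prescribed and each path carries a single bit. So the configurations of $e\cup J$ and $f\cup J$ are the two ends of one wire. By Rule 4, both are open. ∎

### 4.2. Lines

The wires join only the pairs in $\mathcal P$. We now use them to join every hyperedge in one large set to every hyperedge in another.

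**Channels.** Two wires of a pair $(e,f)$, numbered 0 and 1, form a *channel*. Suppose $e$ holds a bit $x$ and $f$ holds a bit $y$. We let $e$ open its end of wire $x$ only, and we let $f$ open its end of wire $1-y$ only. One of the two wires then has both ends open exactly when $x\ne y$.

**Routing.** We use a lemma of Sudakov, Szemerédi and Vu [2005], in the form given by Fox and Sudakov [2011, Lemma 5.2]. Suppose a bipartite graph has $m$ vertices on each side and at least $\delta m^2$ edges, with $m$ large in terms of $\delta$. Then its two sides have subsets, each of size at least $\delta m/8$, such that every vertex of the first is joined to every vertex of the second by at least $2^{-12}\delta^5m^2$ paths of length three.

Apply this to two copies of $\mathcal F$, with $\mathcal P$ as the set of edges. Within the two subsets choose sets $\mathcal A$ and $\mathcal B$, disjoint as subsets of $\mathcal F$, each of size $a=\lfloor\delta m/16\rfloor$. We may assume $a\ge3$. For each $\alpha\in\mathcal A$ and $\beta\in\mathcal B$, choose $\lfloor2^{-12}\delta^5m^2\rfloor$ paths of length three between them. Along each path lay $\lfloor\omega/(6m^2)\rfloor$ *lines*.

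A line consists of four new bits, held by the four successive vertices of the path, and three channels that compare consecutive bits. It is *consistent* if its four bits are equal. A pair in $\mathcal P$ lies on at most $3m^2$ paths of length three, so there are enough wires for every channel to have its own two. We close the ends of all unused wires.

Let $D$ be the number of lines between each $\alpha$ and $\beta$. Since $\omega\ge6m^2$, we have $D\ge c_2\omega$. By (4.1),
$$a^2D\ge c_3\,b\,q^r. \tag{4.2}$$

**Returning to $\mathcal H$.** Choose a witness for each hyperedge of $\mathcal H'$. We identify each $e\in\mathcal F$ with the witness of $e\cup J$, so that bits are now held by hyperedges of $\mathcal H$. A *setting* of a hyperedge assigns values to all the bits it holds. A hyperedge that holds no bits has one setting.

We reserve one value $*$ in every frame, and we encode the values of section 4.1 among the other $q-1$. For a setting $\sigma$ of $h$, let $\Phi_h(\sigma)\subseteq\mathcal W_h$ consist of the configuration $(*,\dots,*)$ and all configurations without $*$ that meet the following two conditions:

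(a) The configuration is constant on each set $h\cap V_x$.

(b) For each $h'$ whose chosen witness is $h$, the induced configuration of $h'$ uses the values of section 4.1 and obeys the instances of Rules 1 to 4 within $h'$. The open ends are those determined by $\sigma$.

*Proposition 4.2.* Distinct settings of $h$ give distinct sets $\Phi_h(\sigma)$. Given a setting of every hyperedge, the join of the corresponding sets is $\{(*,\dots,*)\}$ if all lines are consistent. Otherwise the join also contains a configuration without $*$.

*Proof.* Distinct settings open different ends, and every end obeys Rules 1 to 3. This proves the first statement.

Since $G(\mathcal H)$ is connected, a configuration in the join has $*$ everywhere or nowhere. One without $*$ is constant on each connected set $V_x$, so it induces a configuration for $\mathcal H'$ that obeys the rules. Conversely, any configuration that obeys the rules gives one in the join, with arbitrary values other than $*$ outside the sets $V_x$. By Proposition 4.1, such a configuration exists exactly when some channel compares unequal bits. ∎

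For fixed $\mathcal H$, the number $a$ does not depend on $q$, and $\Phi_h(\sigma)$ can be computed in time polynomial in $q$.

Using a joint configuration to point to a failed test is a familiar device in lower bounds for quantified formulas; see Lampis and Mitsou [2017]. Checking a global structure through the labels of neighbors is the idea of the proof labeling schemes of Korman, Kutten and Peleg [2010]. The additional difficulty here is that the ends must make up a constant fraction of a typical hyperedge's configurations, so a terminal has no room to record its pair. The good pairs and sentries overcome this.

## 5. A Lower Bound for Sums and Products

In this section, we prove a bound that needs no complexity assumption.

**Monotone Circuits.** A *monotone circuit* starts from the input weights and non-negative constants, and each of its gates adds or multiplies two earlier results. Propagation of weights by the defining formulas for combination and marginalization, in any hypertree cover, is such a circuit.

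*Theorem 5.1.* For each $r\ge2$ there are constants $c,C>0$ with the following property. Suppose $\mathcal H$ is connected, its largest hyperedges have $r$ variables, $b=b(\mathcal H)\ge C$, and $q\ge Cb^{2r+2}$. Let $X$ be any variable. Then every monotone circuit that computes the unnormalized marginal weight of a single value of $X$ has at least $N^{cb}$ gates.

*Proof.* We use the counting method of Jerrum and Snir [1982]. We may suppose the value is $*$. Write $y_{h,\sigma}$ for the weight of $\Phi_h(\sigma)$, and set all other weights to zero. By Proposition 4.2, the circuit computes
$$P=\sum\ \prod_{h\in\mathcal H}y_{h,\sigma_h},$$
where the sum is over the settings that make every line consistent. The monomials of $P$ correspond to the $2^{a^2D}$ ways of giving one bit to each line.

Remove gates that compute zero or do not lead to the output. There is no cancellation, and each monomial of $P$ has one indeterminate for each hyperedge. So each gate $g$ has a set $I_g$ of hyperedges such that each of its monomials has one indeterminate for each member of $I_g$, and no others.

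Trace a monomial $\mu$ of $P$ back from the output. At a sum, go to an input that contains the current monomial. At a product, factor the current monomial between the two inputs, and go to the one involving at least as many members of $\mathcal A$ as the other. Stop at the first $g$ with $|I_g\cap\mathcal A|\le2a/3$. Then $|I_g\cap\mathcal A|>a/3\ge1$, so $g$ is a gate. We have written $\mu=\mu_1\mu_2$, where $\mu_1$ is a monomial of $g$ and $\nu\mu_2$ is a monomial of $P$ for every monomial $\nu$ of $g$.

Say that a line from $\alpha$ to $\beta$ *crosses* $g$ if exactly one of $\alpha,\beta$ is in $I_g$. Each $\beta$ is on the opposite side from at least $a/3$ members of $\mathcal A$, so at least $a^2D/3$ lines cross $g$.

If $\mu_1\mu_2$ and $\mu'_1\mu'_2$ both stop at $g$, then $\mu'_1\mu_2$ is a monomial of $P$. Hence the two monomials give the same bit to every crossing line. So at most a fraction $2^{-a^2D/3}$ of the monomials stop at any one gate. By (4.2), there are at least $N^{c_3b/3}$ gates. ∎

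The weight in the theorem is a sum of at most $N$ entries of the marginal on any hyperedge containing $X$. So the bound also holds for that marginal, after adjusting the constants.

## 6. A Lower Bound for Arbitrary Algorithms

In this section, we allow any method of computation, including Möbius transforms and division.

**The Exponential Time Hypothesis.** This hypothesis says that, for some $\theta>0$, satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{\theta n})$. We use a standard consequence. For some $\eta>0$, the 3-colorability of graphs with $n$ vertices and maximum degree four cannot be decided in time $O(2^{\eta n})$. See Impagliazzo, Paturi and Zane [2001] and Curticapean, Döring, Neuen and Wang [2024, Theorem 3.1].

*Theorem 6.1.* Assume the Exponential Time Hypothesis. For each $r\ge2$ there are constants $c,C>0$ with the following property. Suppose $\mathcal H$ is connected, its largest hyperedges have $r$ variables, and $b=b(\mathcal H)\ge C$. Let $X$ be any variable. Then no algorithm, given $q$ and the tables, decides in time $O(N^{cb})$ whether $\mathrm{Bel}^{\downarrow\{X\}}$ gives positive belief to a specified value. This holds even if all weights are 0 or 1 and the belief functions have no conflict.

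*Proof.* Take a graph with $n$ vertices and maximum degree four, where $n$ is large in terms of $\mathcal H$. Let $q$ be the least integer with $c_3bq^r\ge9n$. Then section 4 applies, and
$$D\ge 9n/a^2,\qquad q^r\le 10n/(c_3b).$$

Divide the vertices among the members of $\mathcal A$, giving at most $\lceil n/a\rceil$ to each. Classify the edges by the members that own their two ends, and divide each class as evenly as possible among the members of $\mathcal B$. The edges given to $\beta$ then have at most $4\lceil n/a\rceil/a+a+1$ ends owned by $\alpha$. For each such end, reserve two lines from $\alpha$ to $\beta$ to carry its color. For large $n$, this uses at most $9n/a^2\le D$ lines.

We allow a setting of $\alpha\in\mathcal A$ if the first bits of its reserved lines come from a single assignment of three colors to its vertices. We allow a setting of $\beta\in\mathcal B$ if the last bits of its reserved lines give two different colors to the ends of each of its edges. All other bits are unrestricted. Every hyperedge has an allowed setting. There are allowed settings that make all lines consistent exactly when the graph is 3-colorable.

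Give weight 1 to $\Phi_h(\sigma)$ for each allowed $\sigma$, and weight 0 to every other set. Each hyperedge has at most $N$ settings, so the tables can be written in time $N^{1+o(1)}$. Every join contains $(*,\dots,*)$, so there is no conflict. By Proposition 4.2, $\mathrm{Bel}^{\downarrow\{X\}}(\{*\})$ is the probability that all lines are consistent. It is positive exactly when the graph is 3-colorable.

Take $c=c_3\eta/10$, and take $C$ large enough that $cC\ge2$. An algorithm running in time $O(N^{cb})$ would decide 3-colorability in time $O(2^{\eta n})$. ∎

For graphs, we obtain a complete description of the tractable classes.

*Corollary 6.2.* Assume the Exponential Time Hypothesis, and let $\mathcal C$ be any class of connected graphs. Consider the problem of computing all edge marginals from a graph in $\mathcal C$, a frame size $q$, and complete tables on the edges. This problem can be solved in polynomial time if and only if the 3-connected minors of the graphs in $\mathcal C$ have bounded size.

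*Proof.* By section 2, the condition says that the load is bounded on $\mathcal C$. If it is unbounded, Theorem 6.1 rules out every fixed exponent. If it is at most $b$, each node constructed in Proposition 2.1 is the vertex set of a connected graph with at most $b$ edges, and so has at most $b+1$ variables. After factors with equal domains are combined, each node has at most $2b+1$ factors. The method of Theorem 3.1 then runs in time polynomial in $N$, $L$, and the size of the graph. ∎

Several authors have proved related lower bounds. Orponen [1990] showed that Dempster's rule is #P-complete when many belief functions on one frame are given by lists of focal sets. With complete tables, that case takes polynomial time by the fast Möbius transform. Lampis and Mitsou [2017] and Fichte, Hecher, Morak and Woltran [2018] proved conditional bounds that are doubly exponential in treewidth, for quantified formulas and for projected model counting. Their reductions construct hypergraphs of growing treewidth. Theorems 5.1 and 6.1 apply to each given connected hypergraph of large load, including graphs of treewidth three.

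The closest precedent is the work of Marx [2010] on constraint satisfaction, whose method of dividing a hard instance into blocks we have followed. In the form given by Curticapean, Döring, Neuen and Wang [2024], it shows under the same hypothesis that every graph of treewidth $t$ requires time $q^{\Omega(t/\log t)}$. Constraints are potentials with values 0 and 1, so this supports the search for covers with small hyperedges in the Bayesian case; see also Chandrasekaran, Srebro and Harsha [2008]. For belief functions on large frames, the quantity to minimize is the load.
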